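# A Short Proof of the ε-Optimality Guarantee for Joint Replenishment with Concave Production Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayındır, Birbil and Frenk showed that the basic cycle joint replenishment problem with finite production rates, backorders and polyhedral concave production costs can be solved to any prescribed accuracy. Their proof rests on conjugate duality, convex subproblems and Lipschitz optimization. We prove this guarantee from one elementary fact: a shorter production cycle never costs more in total than a longer one. Both the basic cycle time and the integer multipliers can therefore be rounded down to a geometric grid. We work in their model, with a positive major setup cost that is charged in every basic cycle. The proof applies to all continuous, strictly increasing and unbounded production cost functions that vanish at zero and can be evaluated.

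**Keywords.** inventory, joint replenishment, concave production cost, geometric rounding, approximation scheme

## 1 Introduction

In the joint replenishment problem several items share a major setup cost. The planner selects a basic cycle time, and each item is replenished at an integer multiple of it. For linear production costs the problem has been studied at length [see 1–4]. Bayındır, Birbil and Frenk [5, 6] extended the model to concave production costs. In their model the holding cost rate of an item depends on its lot size, and its average cost need not be unimodal in the cycle length.

The main result of [5] is not stated as a numbered theorem. It is the guarantee attached to Algorithm 4.1 of that report: *for polyhedral concave production costs and any $\epsilon>0$, one can compute a policy whose average cost is within $\epsilon$ of the optimum.* The proof first represents each production cost by its biconjugate, and shows that the resulting subproblems are convex in the reciprocal of the cycle length. The minimizers of these subproblems yield the best multipliers and an interval containing the optimal basic cycle time. A Lipschitz constant is then assembled from derivative bounds over all items, slopes and multipliers, and a Lipschitz optimization method completes the argument. Birbil, Bülbül, Frenk and Mulder [7] also use Lipschitz optimization, for single item models with general purchase costs. All our comparisons refer to the report [5].

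Our tool is geometric rounding, which is a standard one. It underlies the power-of-two policies of Roundy [8] and the approximation of monotone functions by Halman et al. [9]. The closest work in method is that of Lu and Posner [10], who give an approximation scheme for one-warehouse multi-retailer systems, and that of Schulz and Telha [11], who give one for the classical joint replenishment problem by modifying the algorithm of [3]. Both treat costs of the classical economic order quantity form, for which the best multipliers have a closed form. Under concave costs, finding these multipliers is the very difficulty that leads [5] to duality. Our observation is that it can be avoided by rounding the multipliers as well. If everything is rounded downwards, monotonicity alone controls the error.

This note offers the following.

- ◇ A self-contained proof of the guarantee (Lemma 3.1 and Theorem 4.1) that uses no duality, convexity or derivatives, and does not require polyhedral costs.
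- ◇ A bound on the effort, which gives a fully polynomial time approximation scheme for polyhedral concave costs with rational data.
- ◇ Short proofs, for concave costs, of the structural results used in [5]: the Lipschitz property, the convexity of the subproblems and the rule for the best multipliers. Our proof of the guarantee needs none of them.

Section 2 recalls the model. Section 3 contains the single item lemma, Section 4 proves the guarantee, and Section 5 counts the operations. The structural results are in the appendices.

## 2 Environment

The model is that of [5]. Item $i$, $1\le i\le n$, has demand rate $\lambda_i>0$, production rate $\mu_i>\lambda_i$, minor setup cost $a_i\ge0$, backorder cost rate $b_i>0$ and out-of-pocket holding cost rate $h_i\ge 0$. A lot of size $Q$ costs $c_i(Q)$, and each of its units is held at the rate $h_i+rc_i(Q)/Q$, where $r\ge0$ is the carrying charge. The major setup cost is $A$. We assume throughout that

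1. $A>0$, and $h_i+r>0$ for every $i$;
2. each $c_i$ is continuous and strictly increasing, with $c_i(0)=0$ and $c_i(\infty)=\infty$.

The first condition is implicit in [5], where it is needed to bound the basic cycle time away from zero and infinity. That report also assumes that $c_i$ is concave. We use concavity only where we say so.

Suppose that item $i$ is produced every $t$ time units, and put $\sigma_i:=\lambda_i(1-\lambda_i/\mu_i)$. The net inventory rises and falls linearly over a range of length $\sigma_it$. If a fraction $\theta$ of this range lies above zero, then the average stock is $\theta^2\sigma_it/2$ and the average backlog is $(1-\theta)^2\sigma_it/2$. The least average holding and backorder cost is therefore

$$
g_i(t):=\frac{\sigma_i}{2}\min_{0\le\theta\le1}\Big\{\theta^2\Big(h_it+\frac{r\,c_i(\lambda_it)}{\lambda_i}\Big)+(1-\theta)^2b_it\Big\}. \tag{2.1}
$$

For $X,Y>0$, the minimum of $\theta^2X+(1-\theta)^2Y$ is $(1/X+1/Y)^{-1}$, attained at $\theta=Y/(X+Y)$. Hence

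$$
g_i(t)=\frac{\sigma_i}{2}\left(\frac1{h_it+r\,c_i(\lambda_it)/\lambda_i}+\frac1{b_it}\right)^{-1}. \tag{2.2}
$$

The average cost of the item is

$$
\Phi_i(t):=\frac{a_i+c_i(\lambda_it)}{t}+g_i(t), \tag{2.3}
$$

which is the function in relation (3.3) of [5]. The case without shortages is included by reading $1/b_i=0$ in (2.2).

A *policy* consists of a basic cycle time $T>0$ and multipliers $k\in\mathbb N^n$, where $\mathbb N=\{1,2,\dots\}$. As in [5], the major setup cost is charged in every basic cycle. The problem is to find

$$
z:=\inf_{T>0,\;k\in\mathbb N^n}C(T,k),\qquad\text{where}\quad C(T,k):=\frac AT+\sum_{i=1}^n\Phi_i(k_iT). \tag{P}
$$

## 3 Single Item Production/Inventory Model

We drop the subscript $i$ in this section. The next lemma is all that we need to know about a single item.

**Lemma 3.1** *The function $g$ is positive and nondecreasing, and $g(t)\to\infty$ as $t\to\infty$. Moreover,*

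$$
\Phi(s)\le\frac ts\,\Phi(t)\qquad\text{for }0<s\le t. \tag{3.1}
$$

*Proof.* Both denominators in (2.2) are positive and increase to infinity with $t$, which gives the statements about $g$. Consequently the cost per cycle, $t\Phi(t)=a+c(\lambda t)+tg(t)$, is nondecreasing. This is (3.1). □

Thus shortening a cycle by some factor raises the average cost by at most that factor, however many local minima $\Phi$ may have.

## 4 Multi-item Joint Replenishment Problem

Write $\mathbf 1:=(1,\dots,1)$. The following algorithm searches a grid of policies. Once $T$ is fixed, the items can be treated separately.

---

**Algorithm 4.1** Solving problem (P) with tolerance $\epsilon>0$

1. Set $U:=C(1,\mathbf 1)$ and $T_l:=A/U$. Let $T_u$ be the first of the numbers $1,2,4,\dots$ with $g_i(T_u)>U$ for all $i$.
2. Set $q:=\sqrt{1+\epsilon/U}$, and let $G$ consist of those numbers $1,q,q^2,\dots$ that do not exceed $T_u/T_l$.
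3. For each $T\in\{T_lx:x\in G\}$ and each item $i$, choose $k_i\in\{\lceil x\rceil:x\in G\}$ to minimize $\Phi_i(k_iT)$. Return the cheapest of the resulting policies $(T,k)$.

---

Step 1 terminates by Lemma 3.1. The set $G$ is finite, and it is nonempty since $T_l\le 1\le T_u$.

**Theorem 4.1** *Under the assumptions of Section 2, problem (P) has an optimal policy, and the basic cycle time of every optimal policy lies in $[T_l,T_u]$. Algorithm 4.1 returns a policy whose cost is at most $q^2z\le z+\epsilon$.*

*Proof.* All terms of $C$ are nonnegative. Hence a policy with $C(T,k)\le U$ has $A/T\le U$ and $g_i(k_iT)\le U$. Since $g_i$ is nondecreasing, this gives

$$
T_l\le T\le k_iT\le T_u\qquad\text{for all }i. \tag{4.1}
$$

The policy $(1,\mathbf 1)$ costs $U$, so the search for an optimum may be restricted to the policies satisfying (4.1). They form a compact set on which $C$ is continuous. An optimal policy therefore exists, and every optimal policy satisfies (4.1).

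Let $(T,k)$ be optimal. By (4.1), the numbers $T/T_l$ and $k_i$ lie in $[1,T_u/T_l]$. Round them down to the nearest elements $x$ and $x_i$ of $G$, which shrinks each by a factor of at most $q$. Put

$$
T':=T_lx,\qquad k_i':=\lceil x_i\rceil .
$$

Since $k_i$ is an integer, $x_i\le k_i'\le k_i$. Therefore

$$
T'\le T\le qT'\qquad\text{and}\qquad k_i'T'\le k_iT\le q^2k_i'T'.
$$

Applying (3.1) to each item, we obtain

$$
C(T',k')\le q\,\frac AT+q^2\sum_{i=1}^n\Phi_i(k_iT)\le q^2z .
$$

Step 3 returns a policy that costs no more than $(T',k')$. Finally, $q^2z=z+\epsilon z/U\le z+\epsilon$, because $z\le U$. □

**Example 4.1** *The theorem covers the polyhedral concave costs for which the algorithm of [5] is stated. It applies without change to $c_i(Q)=\sqrt Q$, which has infinitely many supporting lines and an infinite slope at zero. It also applies to strictly increasing piecewise linear costs that are not concave.*

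## 5 Computational Effort

We count evaluations of the functions $\Phi_i$ and $g_i$, each of which takes one evaluation of $c_i$ and a fixed number of arithmetic operations. No numerical comparison with [5] is attempted.

Put $R:=T_u/T_l$ and $N:=|G|=1+\lfloor\ln R/\ln q\rfloor$. Step 1 takes $n(2+\log_2T_u)$ evaluations. Step 3 tries $N$ basic cycle times and at most $\min\{N,\lceil R\rceil\}$ distinct multipliers for each item, so it takes at most

$$
nN\min\{N,\lceil R\rceil\} \tag{5.1}
$$

evaluations. For $\epsilon\le U$ we have $\ln q\ge\epsilon/(4U)$, and hence $N\le1+4(U/\epsilon)\ln R$. For a fixed instance, (5.1) is thus of order $1/\epsilon$. This is also the order of the passive Lipschitz search on which the implementation in [5] is based.

The bound $q^2z$ in Theorem 4.1 was proved for an arbitrary $q>1$, so relative errors can be handled in the same way.

**Corollary 5.1** *Suppose that all data are rational and that each $c_i$ is polyhedral concave, given by its affine pieces. Let $\delta$ be the reciprocal of a positive integer. With $q:=1+\delta/3$, Algorithm 4.1 returns a policy of cost at most $(1+\delta)z$, in time polynomial in the input length and $1/\delta$.*

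*Proof.* We have $q^2\le1+\delta$ and $N\le1+(6/\delta)\ln R$. Let $\alpha_i>0$ be the smallest slope of $c_i$. Then $c_i(Q)\ge\alpha_iQ$, and (2.2) gives $g_i(t)\ge\gamma t$, where

$$
\gamma:=\min_{1\le i\le n}\frac{\sigma_i}{2}\left(\frac1{h_i+r\alpha_i}+\frac1{b_i}\right)^{-1}>0 .
$$

The test in Step 1 fails at $1$, and so it fails at $T_u/2$. Hence $T_u\le2U/\gamma$ and $R\le2U^2/(A\gamma)$. It follows that $\log_2 T_u$ and $\ln R$ are polynomially bounded in the input length. The number of evaluations, and the lengths of the rational numbers that occur, are then polynomial in the input length and $1/\delta$. □

## APPENDIX

The Lipschitz method of [5] works with the function

$$
\Theta(T):=\min_{k\in\mathbb N^n}C(T,k),
$$

where the minimum is attained because $\Phi_i(t)\ge g_i(t)\to\infty$. That method needs a bounding interval, a Lipschitz constant and a way to evaluate $\Theta$. Theorem 4.1 gives an interval. For completeness we derive the other two ingredients, assuming from now on that **every $c_i$ is concave**. Nothing above depends on these appendices.

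## A Lipschitz Constant

**Lemma A.1** *For every $T_0>0$, the function $\Theta$ is Lipschitz on $[T_0,\infty)$ with constant $\Theta(T_0)/T_0\le C(T_0,\mathbf 1)/T_0$.*

*Proof.* By concavity and $c_i(0)=0$, the ratio $c_i(Q)/Q$ is nonincreasing. By (2.2) and (2.3), so is $\Phi_i(t)/t$. Together with (3.1), this shows for each $k$ that $C(T,k)/T$ is nonincreasing and $T\,C(T,k)$ is nondecreasing in $T$. Both properties pass to the minimum over $k$. Hence, for $T_0\le S\le T$,

$$
\frac ST\,\Theta(S)\le\Theta(T)\le\frac TS\,\Theta(S),
$$

and so

$$
|\Theta(T)-\Theta(S)|\le\frac{\Theta(S)}S\,(T-S)\le\frac{\Theta(T_0)}{T_0}\,(T-S).\qquad\square
$$

## B Convex Subproblems and Exact Multipliers

Fix an item and drop its subscript. Let $\mathcal L$ be a family of affine functions $\ell(Q)=\alpha Q+\beta$ such that $c(Q)=\min_{\ell\in\mathcal L}\ell(Q)$ for all $Q>0$. One may take the supporting lines of $c$ or, in the polyhedral case, its finitely many pieces. Since $\ell\ge c$, we have $\alpha>0$ and $\beta\ge0$.

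Let $H_\ell$ be the function (2.3) with $c$ replaced by $\ell$. The value $\Phi(t)$ is increasing in the number $c(\lambda t)$, so

$$
\Phi(t)=\min_{\ell\in\mathcal L}H_\ell(t). \tag{B.1}
$$

This is the dual representation (3.9) of [5], where the slope and the intercept are written as $\omega$ and $-c^*(\omega)$. The next statement is Lemma 3.1 and relation (4.12) of [5]. We obtain it from a partial fraction expansion.

**Lemma B.1** *For each $\ell\in\mathcal L$, the function $u\mapsto H_\ell(1/u)$ is convex on $(0,\infty)$. Let $\tau_\ell$ be a minimizer of $H_\ell$, or $0$ if there is none. Then, for every $T>0$,*

$$
\min_{k\in\mathbb N}\Phi(kT)=\min_{\ell\in\mathcal L}\;\min\big\{H_\ell(kT):k\ge1,\ k\in\{\lfloor\tau_\ell/T\rfloor,\lfloor\tau_\ell/T\rfloor+1\}\big\}. \tag{B.2}
$$

*Proof.* Put $p:=h+r\alpha>0$, $w:=r\beta/\lambda\ge0$ and $\kappa:=1/b\ge0$. By (2.2) and (2.3),

$$
\begin{aligned}
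H_\ell(1/u)&=\lambda\alpha+(a+\beta)u+\frac\sigma2\cdot\frac{p+wu}{u(1+\kappa p+\kappa wu)}\\
&=\lambda\alpha+(a+\beta)u+\frac{\sigma}{2(1+\kappa p)}\left(\frac pu+\frac{w}{1+\kappa p+\kappa wu}\right).
\end{aligned}
$$

Every term in the last line is convex in $u$, and the sum tends to infinity as $u\downarrow0$. Thus the sum either has a minimizer or is decreasing throughout. In both cases $H_\ell(t)$ is nonincreasing for $t\le\tau_\ell$ and nondecreasing for $t\ge\tau_\ell$. Its best positive multiple of $T$ is therefore adjacent to $\tau_\ell$. Substituting (B.1) and interchanging the minima over $k$ and $\ell$ gives (B.2). □

If $c_i$ has $m_i$ pieces and the numbers $\tau_\ell$ have been found, then (B.2) evaluates $\Theta(T)$ from at most $2\sum_im_i$ function values.
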